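# Limits of structured preconditioning for high-dimensional kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank preconditioners for kernel ridge regression require eigenvalue decay. We show that sparse, sparse inverse, and hierarchical preconditioners share this requirement on high-dimensional random data. Draw $N$ points uniformly from $\{\pm1\}^d$ with $d/\log N\to\infty$, and use a squared exponential, Laplace, or Matérn kernel with any bandwidth. If the regularization is not too small, we prove that no preconditioner in three broad classes, with about $s$ stored numbers per point, improves by more than a constant factor on the condition number bound from removing the leading $sN^{o(1)}$ eigenvalues. For the squared exponential kernel with bandwidth $\sqrt d$ in polylogarithmic dimension, we determine the optimal condition number up to a factor $N^{o(1)}$, and RPCholesky attains it. The general lower bound fails when $d=\lceil C\log N\rceil$ for any fixed $C\ge2$. We also construct problems in dimension at most $N^\varepsilon$ on which every HODLR preconditioner of rank $N^{1-\varepsilon}$ needs polynomially many conjugate gradient iterations for some right-hand side.

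## 1 Motivation

Kernel ridge regression (KRR) leads to a dense system $(A+\mu I)\beta=y$, where $A$ is an $N\times N$ kernel matrix and $\mu>0$. Díaz, Epperly, Frangella, Tropp, and Webber [1] solve this system by preconditioned conjugate gradient (PCG). Their preconditioner is $\widehat A+\mu I$, where $\widehat A$ is a rank-$r$ approximation from randomly pivoted Cholesky (RPCholesky). If the eigenvalues of $A$ decay quickly, then $r=O(\sqrt N)$ controls the condition number, and the cost is $O(N^2)$.

They leave open the problem of preconditioning under slow decay. They suggest hierarchical and sparse inverse approximations, with a warning that high dimensions could be an obstacle. We prove that the obstacle is real and measure it.

On random binary data of dimension $d\gg\log N$, these formats gain only a factor $N^{o(1)}$ in storage over low-rank approximation, as measured by the condition number (Theorem 1). The assumption on $d$ is sharp (Theorem 2). For block diagonal plus low-rank preconditioners, we also bound the iteration count on a specific problem (Theorem 3). The lower bounds allow unlimited time to construct the preconditioner.

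### 1.1 Notation

Matrices are real, $X^*$ is the transpose, and $\lambda_i(X)$ is the $i$th largest eigenvalue. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive-semidefinite (psd) order. A vector is $t$-sparse if its number of nonzeros, $\operatorname{nnz}(w)$, is at most $t$. Logarithms are natural. Throughout,
$$M=A+\mu I,\qquad \kappa_P=\kappa(P^{-1/2}MP^{-1/2}).$$

## 2 Lower bounds and their sharpness

This section describes the problems and preconditioners, and then states the theorems. The proofs are in Section 5.

### 2.1 Data and kernels

The points $x^{(1)},\dots,x^{(N)}$ are always independent and uniform on $\{\pm1\}^d$, and $A_{ij}=K(x^{(i)},x^{(j)})$. For $S\subseteq\{1,\dots,d\}$, the character $\chi_S(x)=\prod_{a\in S}x_a$ has degree $|S|$. The characters are orthonormal under the uniform distribution.

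**Definition 1 (Admissible kernel).** A kernel $K(x,x')=\sum_S\theta_S\chi_S(x)\chi_S(x')$ with $\theta_S\ge0$ is *admissible* if $\theta_S\ge\theta_T$ whenever $|T|>2|S|$.

Expanding one coordinate at a time shows that the squared exponential kernel $\exp(-\sum_a(x_a-x'_a)^2/(2\sigma_a^2))$ has coefficients
$$\theta_S=\prod_{a=1}^d(1+\rho_a)^{-1}\prod_{a\in S}\rho_a,\qquad \rho_a=\tanh(\sigma_a^{-2}).\tag{1}$$
It is admissible for every common bandwidth $\sigma_a=\sigma$, and more generally when $\max_a\rho_a^2\le\min_a\rho_a$. Mixtures over $\sigma$, such as the Matérn kernels, are admissible too. So is the $\ell_1$ Laplace kernel, because $\|x-x'\|_{\ell_1}=\|x-x'\|^2/2$ on the cube.

### 2.2 Structured preconditioners

**Definition 2 (Structured preconditioner).** A positive-definite $N\times N$ matrix $P$ is *$s$-structured* if it has one of the following forms. The matrix $W$ may have any number of columns.

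- **(S) Sparse factor.** $P=WW^*$, where $\operatorname{nnz}(W)\le sN$.
- **(I) Sparse inverse factor.** $P^{-1}=WW^*$, where all but at most $N/2$ columns of $W$ are $2s$-sparse.
- **(H) Hierarchical.** $P=H+FF^*$, where $H$ is psd and $F$ has at most $s$ columns. The indices are partitioned into clusters. Each cluster $\mathsf C$ lies in a union of clusters $\mathsf J$, its near field, with $|\mathsf J|\le s$ and $\operatorname{rank}H(\mathsf J^c,\mathsf C)\le|\mathsf C|/2$.

Form (S) includes incomplete Cholesky factorizations. It also includes rank-$r$ Nyström and random feature preconditioners, with $s=r+1$.

Form (I) includes every inverse factor with at most $sN$ nonzeros, hence Vecchia approximations and their combinations with partial Cholesky [5, 6, 7]. It also includes additive Schwarz methods with subdomains of size at most $2s$, arbitrary overlap, and any coarse space of dimension at most $N/2$.

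Form (H) includes psd matrices with $s$ nonzeros per row plus a psd term of rank $s$. It includes nested-basis formats, such as HSS and $\mathcal H^2$, whose leaves are at least twice as large as their basis rank and whose near fields have size at most $s$. It also includes hierarchically off-diagonal low-rank (HODLR) matrices of rank $r$ on a balanced tree with leaves of size $O(r\log N)$, with $s=O(r\log N)$.

### 2.3 Condition numbers

**Theorem 1 (Eigenvalue decay is necessary).** For each $\eta\in(0,1)$, there is a constant $C$ with the following property. Let $N\ge C$ and $d\ge C\log N$, and fix an admissible kernel. With probability at least $1-1/N$, for every $\mu>0$, every integer $1\le s\le N^{1-\eta}$, and every $s$-structured $P$,
$$\kappa_P\ge\frac1{200}\cdot\frac{\lambda_n(A)+\mu}{16\lambda_m(A)\log N+\mu},\qquad n=\lceil sN^\eta\rceil,\quad m=\Big\lfloor\frac N{\log^2N}\Big\rfloor.\tag{2}$$

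If $\mu\ge\lambda_m(A)\log N$, then (2) gives $\kappa_P\ge(1+\lambda_n(A)/\mu)/3400$. For comparison, the truncated eigendecomposition of rank $n-1$ achieves $\kappa_P\le1+\lambda_n(A)/\mu$. No choice of ordering, sparsity pattern, clusters, or numerical values avoids this bound.

When $d/\log N\to\infty$, we can take $\eta\to0$. No fixed multiple of $\log N$ permits this conclusion.

**Theorem 2 (The dimension threshold is sharp).** Fix $C\ge2$, and set $d=\lceil C\log N\rceil$. There are a constant $\eta>0$ and integers $s=s(N)\le N^{1/4}$ such that the following holds with probability tending to one. For the squared exponential kernel with each bandwidth $\sigma\ge2$, one can choose $\mu>0$ and an invertible $W$ with $s$-sparse columns so that, as $\sigma\to\infty$ with the data fixed, $P=(WW^*)^{-1}$ has bounded $\kappa_P$, while the right-hand side of (2) tends to infinity.

The bound on $\kappa_P$ here depends on the data. The construction serves as a counterexample, and we do not propose it as a practical method.

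### 2.4 Iteration counts

A large condition number does not force slow convergence, since a preconditioner might cluster the eigenvalues. The next theorem excludes this possibility for a smaller class of preconditioners.

Fix an integer $\ell\ge2$. For even $d$, set $N=d^{\ell+1}$ and $\omega=d^{1/24}$. Use the kernel (1) with
$$\rho_a=\begin{cases}d^{-1}\omega^{-2a/d},&a\le d/2,\\ d^{-1},&a>d/2,\end{cases}\qquad \mu=\frac d\omega\prod_{a=1}^d(1+\rho_a)^{-1}.\tag{3}$$

**Theorem 3 (Iteration lower bound).** For problem (3), the following holds with probability tending to one as $d\to\infty$. Let $P=P_0+L$ be any positive-definite matrix such that $\operatorname{rank}L\le N/d^2$ and $P_0$ is symmetric and block diagonal for some partition into sets of size at most $N/d^2$. Then some right-hand side requires at least $d^{1/50}$ PCG iterations, in exact arithmetic and starting from zero, to halve the $M$-norm error.

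Cutting a balanced cluster tree at size $N/d^2$ shows that this class contains every HODLR matrix of rank at most $N/(8d^4)$ whose leaves have size at most $N/d^2$. Given $\varepsilon>0$, choose $\ell+1>4/\varepsilon$. Then $d\le N^\varepsilon$, and HODLR preconditioners of rank $N^{1-\varepsilon}$ still need $N^{1/(50(\ell+1))}$ iterations.

## 3 Background and comparisons with other results

**Low-rank preconditioners.** The guarantee in [1] rests on the RPCholesky trace bound [2]. Epperly [3] has since shown that $O(d_{\rm eff}\log d_{\rm eff})$ steps suffice, where $d_{\rm eff}=\operatorname{tr}(AM^{-1})$. The truncated eigendecomposition is the usual benchmark among low-rank corrections of the identity [4], for which lower bounds follow from interlacing. Interlacing does not apply to Definition 2, where the correction can have full rank.

**Sparse inverse and hierarchical preconditioners.** In fixed dimension, Green's functions of elliptic operators have accurate inverse factors of nearly linear size [5]. Zhao et al. [6] combine such factors with Nyström approximation. Kaminetz and Webber [7] show that partial Cholesky followed by Vecchia is again a Vecchia approximation. Hierarchical kernel solvers appear in [8, 9].

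The closest work on their limitations concerns the numerical rank of kernel blocks in high dimensions [10, 11] and the failure of the screening effect for very smooth kernels [12]. A preconditioner need not approximate individual blocks or conditional distributions, so these results do not bound $\kappa_P$ from below. We know of no earlier bound that holds over all preconditioners in these formats for a standard kernel on random data.

**Oracle lower bounds.** Dereziński, Epperly, and Meyer [13] show that CG is optimal up to a constant among algorithms that access a positive-definite matrix only through products. That model does not cover a preconditioner built with full knowledge of $A$. Counting possible inputs does not give our bounds either: our matrices are described by $Nd$ bits, which can be far fewer than the number of parameters in $P$.

**Sources of the techniques.** Mei, Misiakiewicz, and Montanari [14] use hypercontractivity to analyze kernel spectra. Lemma 5 is a restricted isometry bound of the kind proved by Guédon, Litvak, Pajor, and Tomczak-Jaegermann [15]. Our proof of it borrows truncation from Bourgain [16] and the reduction to sign vectors from Bilu and Linial [17]. The trace comparisons resemble spectral arguments for matrix rigidity [18]. Theorem 2 uses the polynomial structure of the flat limit [19] and the familiar idea of local vanishing moments. Lemma 7 adapts the interpolation proof of the Remez inequality.

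## 4 Case study: the default bandwidth

The benchmarks in [1] use standardized features and the squared exponential kernel with $\sigma=\sqrt d$. In our data model, we can identify the best possible exponent for this kernel.

**Corollary 4 (Optimality of RPCholesky).** Fix $a>1$, and set $p=a/(a-1)$. Fix $q\in(1-p,1)$ and $\gamma\in(0,1)$. Use the squared exponential kernel with
$$d=\lceil(\log N)^a\rceil,\qquad\sigma=\sqrt d,\qquad\mu=N^q,\qquad s=\lceil N^\gamma\rceil.$$
With probability tending to one,
$$\inf\{\kappa_P:P\text{ is }s\text{-structured}\}=N^{\max\{1-q-p\gamma,\,0\}+o(1)}.$$
RPCholesky preconditioning with block size one and rank $s-1$ attains this exponent.

For example, take $\mu=1$ and the storage budget $s\approx\sqrt N$ of [1]. If $a\le2$, RPCholesky gives $\kappa_P=N^{o(1)}$. If $a>2$, every structured preconditioner leaves a polynomially large condition number. At $d=\lceil\log^3N\rceil$, the optimum is $N^{1/4+o(1)}$.

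## 5 Theoretical results

We assume throughout that $N$ is sufficiently large. Let $\phi_S\in\{\pm1\}^N$ list the values of $\chi_S$ on the data, so that $A=\sum_S\theta_S\phi_S\phi_S^*$.

We use two forms of the matrix Chernoff inequality [20, Thms. 5.1.1 and 7.2.1]. Let $Y$ be a sum of independent psd $n\times n$ matrices, each of norm at most $L$.

- **(C1)** If $\mathbb EY=NI$, then $\frac N2I\preceq Y\preceq2NI$, except with probability $2ne^{-N/(8L)}$.
- **(C2)** If $u\ge\max\{L,\|\mathbb EY\|\}$, then $\|Y\|\le8u$, except with probability $2(1+\operatorname{tr}\mathbb EY/u)e^{-8u/L}$.

For a fixed family $\mathcal S$, the matrix $\Psi$ with columns $\sqrt{\theta_S}\phi_S$, $S\in\mathcal S$, has independent rows of squared norm $\sum_{\mathcal S}\theta_S$. Applying (C2) to $\Psi^*\Psi$ gives
$$\Big\|\sum_{S\in\mathcal S}\theta_S\phi_S\phi_S^*\Big\|\le8\max\Big\{N\max_{S\in\mathcal S}\theta_S,\ \log N\sum_{S\in\mathcal S}\theta_S\Big\},\tag{4}$$
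except with probability $N^{-6}$.

### 5.1 Proof of Theorem 1

Order the characters so that $\theta_1\ge\theta_2\ge\cdots$, placing lower degrees first in case of ties. Define
$$\Phi_n=[\phi_1,\dots,\phi_n],\qquad\tau_j=\sum_{i>j}\theta_i,\qquad E=\sum_{i>m}\theta_i\phi_i\phi_i^*,\qquad\nu=\mu+\|E\|.$$

Choose $\delta\in(0,1)$ with $\delta\log(26e/\delta)\le\eta/2$, and take $C\ge e^{3/\delta}$. For $\ell=\lfloor\frac\delta2\log N\rfloor$, we have $\binom d\ell\ge(d/\ell)^\ell\ge N$. By admissibility, every character of degree $\ell$ precedes every character of degree above $2\ell$. Hence the first $N$ characters have degree at most $\delta\log N$. Set
$$\zeta=(26e/\delta)^{(\delta\log N)/2},\qquad\Gamma=96(1+\log N)^2\zeta^2.$$
Then $\zeta^2\le N^{\eta/2}$, so $12\Gamma\le N^\eta$.

The first step shows that every sparse vector has about the average overlap with the leading characters.

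**Lemma 5.** Except with probability $4m/N^2$, all $n\le m$ and $w\in\mathbb R^N$ satisfy
$$\big|\,\|\Phi_n^*w\|^2-n\|w\|^2\big|\le\tfrac12\max\{n,\Gamma\operatorname{nnz}(w)\}\,\|w\|^2.\tag{5}$$

*Proof.* Hypercontractivity [21, Thm. 9.21] states that $\|f\|_{L^\alpha}\le(\alpha-1)^{\deg(f)/2}\|f\|_{L^2}$ for polynomials on the cube and $\alpha\ge2$. With $\alpha=26/\delta$, Markov's inequality gives
$$\mathbb P\{|f|>\zeta\|f\|_{L^2}\}\le N^{-13}\qquad\text{if }\deg f\le\delta\log N.$$

Fix $n$, and put $G=\Phi_n\Phi_n^*-nI$, which has zero diagonal. Consider a sign vector $u\in\{0,\pm1\}^N$ with $k\ge1$ nonzeros. Call an index $j$ outside its support *exceptional* if $|(Gu)_j|>\zeta\|\Phi_n^*u\|$. Given the data on the support of $u$, we have $(Gu)_j=f(x^{(j)})$ for a fixed polynomial $f$ with $\|f\|_{L^2}=\|\Phi_n^*u\|$. By independence, more than $k/4$ indices are exceptional with probability at most $(N\cdot N^{-13})^{k/4}=N^{-3k}$. Summing over $n$ and $u$ gives $m\sum_{k\ge1}(2N)^kN^{-3k}\le4m/N^2$. We assume that none of these events occurs.

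Fix $t$. Let $\Delta$ be the maximum of $|w^*Gw|$ over $t$-sparse unit vectors. Let $\Delta'$ be the maximum of $|u^*Gv|/(\|u\|\|v\|)$ over nonzero $t$-sparse sign vectors with disjoint supports. Take a maximizing pair with $\|u\|\le\|v\|$. The part of $v$ on the exceptional indices of $u$ has norm at most $\|v\|/2$. The rest of $v$ contributes at most
$$\|v\|^2\zeta\|\Phi_n^*u\|\le\zeta\sqrt{t(n+\Delta)}\,\|u\|\|v\|$$
to $|u^*Gv|$. Therefore $\Delta'\le\Delta'/2+\zeta\sqrt{t(n+\Delta)}$.

Next, let $w$ be $t$-sparse with sorted magnitudes $c_1\ge\dots\ge c_t\ge c_{t+1}=0$. Then $w=\sum_k(c_k-c_{k+1})u_k$, where $u_k$ records the signs of the $k$ largest entries. By Cauchy–Schwarz,
$$\sum_k(c_k-c_{k+1})\|u_k\|=\sum_kc_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\log N}\,\|w\|.$$
Split the coordinates of a unit vector $w$ by fair coin flips, so that $w=w_1+w_2$. Since $G$ has zero diagonal, $w^*Gw=4\,\mathbb E[w_1^*Gw_2]$. Expand $w_1$ and $w_2$ in sign vectors, and use $\|w_1\|\|w_2\|\le1/2$, to obtain $\Delta\le2(1+\log N)\Delta'$.

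Together, these bounds give $\Delta^2\le\Gamma t(n+\Delta)/6$. The ratio $x=\Delta/\max\{n,\Gamma t\}$ thus satisfies $6x^2\le1+x$, so $x\le1/2$. ∎

With probability at least $1-1/N$, we have (5) together with the following instances of (C1) and (4):
$$\tfrac N2I\preceq\Phi_m^*\Phi_m\preceq2NI,\qquad\|E\|\le8\max\{N\theta_{m+1},\tau_m\log N\}.\tag{6}$$
The rest of the argument is deterministic.

**The inverse on sparse vectors.** We claim that
$$\|w\|^2\le2\nu\,w^*M^{-1}w\qquad\text{if }\operatorname{nnz}(w)\le N/(6\Gamma).\tag{7}$$
Let $\Pi$ be the orthogonal projector onto the range of $\Phi_m$. By (5), (6), and $m\le N/6$, we have $\|\Pi w\|^2\le(2/N)\|\Phi_m^*w\|^2\le\|w\|^2/2$. The vector $v=w-\Pi w$ satisfies $v^*Mv\le\nu\|v\|^2$. Hence
$$\|v\|^4=(w^*v)^2\le(w^*M^{-1}w)\,\nu\|v\|^2,$$
which proves (7).

**Reduction.** If $n>m$, then $\lambda_n(M)\le\nu\le\kappa_P\nu$, and we can pass to the conclusion below. Otherwise, write $\Phi=\Phi_n$, $\theta=\theta_n$, and $\kappa=\kappa_P$. Rescale $P$ so that
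$$\theta\Phi\Phi^*\preceq M\preceq P\preceq\kappa M.$$
We have $n\ge12\Gamma s$. For each form in Definition 2, we will prove
$$N\theta_n\le96\,\kappa_P\,\nu.\tag{8}$$
We may assume $\theta>0$.

**Form (S).** At most $6\Gamma s\le n/2$ columns of $W$ have more than $N/(6\Gamma)$ nonzeros. Delete them to obtain $W_0$. The matrix $\Phi^*P\Phi\succeq\theta(\Phi^*\Phi)^2\succeq\frac14\theta N^2I$ differs from $\Phi^*W_0W_0^*\Phi$ by rank at most $n/2$. Therefore
$$\|\Phi^*W_0\|_F^2\ge\theta nN^2/8.$$
On the other hand, $W^*M^{-1}W$ has norm at most $\kappa$ and trace at most $\kappa N$. By (7), each column $w$ of $W_0$ satisfies $\|w\|^2\le2\kappa\nu$, and $\|W_0\|_F^2\le2\kappa\nu N$. Now (5) yields
$$\|\Phi^*W_0\|_F^2\le\sum_w\big(\tfrac32n+\tfrac12\Gamma\operatorname{nnz}(w)\big)\|w\|^2\le(3n+\Gamma s)\kappa\nu N\le4n\kappa\nu N.$$
Thus $N\theta\le32\kappa\nu$.

**Form (I).** Let $W_0$ consist of the $2s$-sparse columns of $W$. Since $\lambda_{m+1}(M)\le\nu$, the matrix $P^{-1}$ has $N-m$ eigenvalues that are at least $1/(\kappa\nu)$. By interlacing, $W_0W_0^*$ has at least $N/2-m\ge N/3$ such eigenvalues. Also, $\Phi^*P^{-1}\Phi\preceq\theta^{-1}I$. By (5),
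$$\frac n\theta\ge\|\Phi^*W_0\|_F^2\ge\frac n2\|W_0\|_F^2\ge\frac{nN}{6\kappa\nu}.$$
Thus $N\theta\le6\kappa\nu$.

**Form (H).** For each cluster $\mathsf C$, choose an orthonormal basis for the null space of $H(\mathsf J^c,\mathsf C)$, and extend these vectors by zero. Collect them in a matrix $Z$, which has at least $N/2$ orthonormal columns.

For each column $z$, both $z$ and $Hz$ are supported in the corresponding near field. Since $0\preceq H\preceq\kappa M$, we have $HM^{-1}H\preceq\kappa H$. By (7),
$$\|Hz\|^2\le2\nu\,z^*HM^{-1}Hz\le2\kappa\nu\,z^*Hz\le2\kappa\nu\|Hz\|.$$
The projector $ZZ^*$ is block diagonal, and near fields are unions of clusters. Hence the columns of $Y=ZZ^*HZ$ are $s$-sparse, with norm at most $2\kappa\nu$.

Put $B=Z^*\Phi$. By (5) and (6), we have $nN/4\le\|B\|_F^2\le3nN/2$ and $\|B\|^2\le2N$. Applying (5) to the columns of $Y$ gives
$$\operatorname{tr}(B^*Z^*HZB)=\operatorname{tr}(\Phi^*YB)\le\|\Phi^*Y\|_F\|B\|_F\le3\kappa\nu nN.$$
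For a lower bound, note that $B^*Z^*PZB\succeq\theta(B^*B)^2$. Take the trace over the null space of $F^*ZB$, which has codimension at most $s$:
$$\operatorname{tr}(B^*Z^*HZB)\ge\theta\Big(\frac{\|B\|_F^4}n-s\|B\|^4\Big)\ge\theta N^2\Big(\frac n{16}-4s\Big)\ge\frac{\theta nN^2}{32}.$$
This proves (8) in the last case.

**Conclusion.** For $n\le m$, removing the first $n-1$ terms from the expansion of $A$ gives $\lambda_n(M)\le2N\theta_n+\nu$. Hence $\lambda_n(M)\le193\kappa_P\nu$ in all cases.

It remains to bound $\|E\|$. From (6), $N\theta_{m+1}\le2\lambda_m(A)$. Since $E\preceq A$, we also have $N\tau_m=\operatorname{tr}E\le m\|E\|+N\lambda_m(A)$. Substituting in (6) gives
$$\|E\|\le\max\{16\lambda_m(A),\ 8\|E\|/\log N+8\lambda_m(A)\log N\}.$$
Therefore $\|E\|\le16\lambda_m(A)\log N$, and (2) follows. ∎

### 5.2 Proof of Theorem 2

Set $k=\lfloor\frac12\log N\rfloor$ and $\ell=\lfloor\delta d\rfloor$, where $\delta=\delta(C)\in(0,1/4)$ is small enough that $n_0=\sum_{j\le\ell}\binom dj\le N^{1/4}$. Define $s=1+\sum_{j\le\ell}\binom{d-k}j$. Then
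$$s\le(\ell+2)\binom{d-k}\ell\le(\ell+2)e^{-k\ell/d}n_0=N^{-\delta/2+o(1)}n_0.$$
With $\eta=\delta/3$, we have $\lceil sN^\eta\rceil\le n_0<m$.

For a set $T$ of $k$ coordinates and $0\le j\le\ell$, define
$$V_j=\operatorname{span}\{\phi_S:|S|\le j\},\qquad V_{T,j}=\operatorname{span}\{\phi_S:|S\setminus T|\le j\}.$$
For each pair $T,T'$, the spaces $V_{T,\ell}$ and $V_{T',\ell}$ involve at most $2N^{3/4}$ distinct characters. There are at most $4^d=N^{O(1)}$ pairs. By (C1), with probability tending to one, the corresponding vectors $\phi_S$ are linearly independent for every pair.

On this event, a vector in $\bigcap_TV_{T,j}$ has the same character expansion for every $T$. A set $S$ with $|S|>j$ cannot occur in this expansion, because some $T$ avoids $j+1$ of its elements. Hence $\bigcap_TV_{T,j}=V_j$, or equivalently $V_j^\perp=\sum_TV_{T,j}^\perp$.

Group the data by their coordinates in $T$. The space $V_{T,j}$ consists of the vectors given on each group by a separate polynomial of degree at most $j$ in the other $d-k$ coordinates. Its orthogonal complement is a direct sum, over the groups, of null spaces of matrices with fewer than $s$ rows. Each of these null spaces is spanned by $s$-sparse vectors. Therefore $V_j^\perp$ is also spanned by $s$-sparse vectors.

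Put $V_{-1}=\{0\}$ and $V_{\ell+1}=\mathbb R^N$, and let $\Pi_j$ project orthogonally onto $V_j$. By extending bases successively, choose an invertible matrix $[W_0,\dots,W_{\ell+1}]$ with $s$-sparse columns such that $[W_j,\dots,W_{\ell+1}]$ spans $V_{j-1}^\perp$. For $\rho=\tanh(\sigma^{-2})\le1/4$, set
$$\mu=\rho^{\ell+1},\qquad P^{-1}=\sum_{j=0}^{\ell+1}\rho^{-j}W_jW_j^*.$$

Write $\asymp$ for two-sided comparison with constants independent of $\rho$. Two fixed psd matrices with the same range are comparable in this sense. Using (1) and summing geometric series, we obtain
$$M\asymp\sum_{j=0}^{\ell}\rho^j\sum_{|S|\le j}\phi_S\phi_S^*+\rho^{\ell+1}I\asymp\sum_{j=0}^{\ell+1}\rho^j\Pi_j\asymp\sum_{j=0}^{\ell+1}\rho^j(\Pi_j-\Pi_{j-1}),$$
$$P^{-1}\asymp\sum_{j=0}^{\ell+1}\rho^{-j}\sum_{i\ge j}W_iW_i^*\asymp\sum_{j=0}^{\ell+1}\rho^{-j}(I-\Pi_{j-1})\asymp\sum_{j=0}^{\ell+1}\rho^{-j}(\Pi_j-\Pi_{j-1}).$$
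The two final expressions are inverses of each other, so $\kappa_P$ is bounded. Meanwhile, $\dim V_\ell=n_0$ gives $\lambda_{n_0}(M)\asymp\rho^\ell$ and $\lambda_m(M)\asymp\rho^{\ell+1}$. The right-hand side of (2) therefore grows at least in proportion to $1/\rho$. ∎

### 5.3 Proof of Theorem 3

In this subsection, implicit constants depend on $\ell$. Set $n=\binom d\ell=\Theta(N/d)$. Let $\Phi$ contain the vectors $\phi_S$ with $|S|=\ell$, and put $U=\Phi/\sqrt N$. By (C1), $\frac12I\preceq U^*U\preceq2I$ with probability tending to one.

We first show that every block diagonal matrix looks nearly scalar on these vectors, even when its blocks depend on the data.

**Lemma 6.** With probability tending to one, every symmetric $R$ that is block diagonal for some partition into sets of size at most $N/d^2$ satisfies
$$\min_{h\in\mathbb R}\|U^*RU-hI\|_F^2\le n\omega^{-11}\|R\|^2.$$

*Proof.* First fix the partition. Let $\mathcal T$ map a traceless $n\times n$ matrix $X$ to the block diagonal part of $\Phi X\Phi^*$. Use Frobenius norms on both spaces. Since $\langle U^*RU,X\rangle=\langle R,\mathcal TX\rangle/N$, the minimum in the lemma is at most $\|\mathcal T\|^2\|R\|^2/N$.

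Each off-diagonal entry of $\Phi X\Phi^*$ has second moment $\|X\|_F^2$. Each diagonal entry has the form $\sum_{S,S'}X_{SS'}\chi_{S\triangle S'}(x)$, whose constant coefficient is $\operatorname{tr}X=0$. A given nonempty symmetric difference has at most $2\ell$ elements and must meet $S$, so it arises from at most $2\ell^2n/d$ pairs. The diagonal second moment is thus at most $(2\ell^2n/d)\|X\|_F^2$. It follows that $\|\mathbb E\,\mathcal T^*\mathcal T\|=O(Nn/d)$.

The operator $\mathcal T^*\mathcal T$ is a sum of independent psd terms, one for each block $\mathsf C$, with norms at most $\|\Phi(\mathsf C,:)\|^4$. By (C2), all blocks satisfy $\|\Phi(\mathsf C,:)\|^2\le8n\log N$, except with probability $N^{-5}$. Replace any violating term by zero, and apply (C2) again. With probability tending to one,
$$\|\mathcal T\|^2=O(Nn/d+n^2\log^3N)=O(Nn\log^3(d)/d).$$
Call a data set *good* for the partition if it satisfies this bound and $\|U\|^2\le2$. Uniformly over partitions, at least half of all data sets are good.

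We now handle all partitions together. If a subset contains half of $\{\pm1\}^D$, a uniform point lies within Hamming distance $b$ of that subset, except with probability $2e^{-b^2/(2D)}$ [22]. Take $D=Nd$ and $b=2N\sqrt{d\log N}$. There are at most $N^N$ partitions. Except with probability $2N^{-N}$, every partition therefore has a good data set within distance $b$ of the actual data.

Let $U'$ correspond to this good data set. Flipping one bit changes $\ell n/d$ entries of $\Phi$, so
$$\|U-U'\|_F^2\le\frac{4b\ell n}{dN}=O\big(n\sqrt{\log(d)/d}\big).$$
Finally, $\|U^*RU-U'^*RU'\|_F\le2\sqrt2\,\|R\|\|U-U'\|_F$. The lemma follows because $\sqrt d=\omega^{12}$. ∎

From now on, lengths and distances in $(0,\infty)$ are measured by $dz/z$.

**Lemma 7.** Let $\psi$ be a real polynomial of degree at most $t$, where $t\ge1$ and $\psi(0)=1$. Then $\mathcal E=\{z>0:|\psi(z)|\le1/2\}$ is a union of at most $t$ compact intervals, with total length at most $2\log(3t)$.

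*Proof.* Counting the roots of $\psi^2-1/4$ gives the first claim. Write the total length as $\log Q$, where we may assume $Q>1$. Let $1=y_0<\dots<y_t=Q$ be the extreme points of the Chebyshev polynomial $T_t$, rescaled to $[1,Q]$. Choose $z_j\in\mathcal E$ so that $\mathcal E\cap(0,z_j]$ has length $\log y_j$. Then $z_j/z_i\ge y_j/y_i$ for $j>i$. Lagrange interpolation at zero gives
$$2\le\sum_j\prod_{i\ne j}\Big|1-\frac{z_j}{z_i}\Big|^{-1}\le\sum_j\prod_{i\ne j}\Big|1-\frac{y_j}{y_i}\Big|^{-1}=T_t\Big(\frac{Q+1}{Q-1}\Big)\le\cosh\frac{2t}{\sqrt Q-1}.$$
Since $\cosh1<2$, we conclude that $\sqrt Q\le1+2t\le3t$. ∎

**The spectrum of the problem.** Set $\delta=1/\omega$. Divide $M$ by $\mu$, and separate the characters of degree below, equal to, and above $\ell$:
$$M=I+A_<+U\Lambda U^*+A_>,\qquad\Lambda=\operatorname{diag}\Big(\omega\prod_{a\in S}d\rho_a\Big)_{|S|=\ell}.$$
Here $\operatorname{rank}A_<=O(n/d)$. By (4), $\|A_>\|\le8\log N/\mu\le\delta$, except with probability $N^{-6}$. The diagonal entries of $\Lambda$ lie in $[\omega^{1-\ell},\omega]$. For each $a\le d/2$, the value $\omega^{1-2a/d}$ occurs at least $\binom{d/2}{\ell-1}$ times. Hence every subinterval of $[1,\omega]$ of length $\delta$ contains at least
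$$n_*=cn/(\omega\log\omega)$$
entries, for a constant $c>0$.

Fix $P$ as in the theorem. Suppose that $t$ iterations halve the error for every right-hand side, where $1\le t\le\sqrt\omega$. Greenbaum [23] proved that the worst-case relative error after $t$ iterations equals the minimum of $\max_i|\psi(\lambda_i(P^{-1}M))|$ over polynomials with $\deg\psi\le t$ and $\psi(0)=1$. The spectrum of $P^{-1}M$ therefore lies in a set $\mathcal E$ as in Lemma 7. We will show that $\mathcal E$ must be long.

**Counting eigenvalues.** For a psd diagonal matrix $X$, put $M_X=I+A_<+UXU^*$. Let $\mathcal N_X(z)$ count the eigenvalues of $P^{-1}M_X$ above $z$, and let $\mathcal N(z)$ be the corresponding count for $P^{-1}M$. The minimax principle gives
$$\mathcal N_X(z)=\mathcal N(z)\quad\text{if }e^{-b}M\preceq M_X\preceq e^bM\text{ and }\operatorname{dist}(z,\mathcal E)>b.\tag{9}$$

Define $\xi=\mathcal N_{(\omega/3)I}-\mathcal N_{3I}$, which takes values in $[0,n]$. All but $O(n/d)$ of the eigenvalues $g_j$ of $U^*M_0^{-1}U$ are at least $1/2$. Thus
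$$\int_0^\infty\xi(z)\frac{dz}z=\log\frac{\det M_{(\omega/3)I}}{\det M_{3I}}=\sum_j\log\frac{1+\omega g_j/3}{1+3g_j}\ge n(\log\omega-O(1)).\tag{10}$$
By (9), $\xi$ vanishes at distance greater than $\ell\log\omega$ from $\mathcal E$. The points within distance $5\delta$ of $\mathcal E$ contribute at most $n(2\log(3t)+10t\delta)$ to the integral. The remaining points form a set $\mathcal G$ of length at most $2t\ell\log\omega$. We claim that $\mathcal G$ contributes $o(n)$.

**A bound on $\xi$ in $\mathcal G$.** Discard the finitely many $z$ for which $D=zP-M_0$ is singular. Let $n_-$ count negative eigenvalues. Computing the inertia of $\left(\begin{smallmatrix}D&U\\U^*&X^{-1}\end{smallmatrix}\right)$ from each Schur complement gives, for positive-definite $X$,
$$\mathcal N_X(z)-\mathcal N_0(z)=n_-(X^{-1}-U^*D^{-1}U).$$

The matrix $D$ differs from $D_0=zP_0-I$ by rank $O(n/d)$. Let $k(z)$ count the eigenvalues of $D_0$ in $(-\delta^2,\delta^2)$. Replace these eigenvalues by $\delta^2$ and invert. The result is a block diagonal matrix $R$ with $\|R\|\le\omega^2$ and $\operatorname{rank}(D^{-1}-R)\le k(z)+O(n/d)$.

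By Lemma 6, there is a scalar $h$ for which at most $n\omega^{-3}$ eigenvalues of $U^*RU-hI$ exceed $\delta^2$ in magnitude. Hence $U^*D^{-1}U-hI$ is the sum of a symmetric matrix of norm at most $\delta^2$ and one of rank at most $r(z)=2n\omega^{-3}+k(z)$. Consequently,
$$\#\{j:X_{jj}^{-1}<h-\delta^2\}-r(z)\le\mathcal N_X(z)-\mathcal N_0(z)\le\#\{j:X_{jj}^{-1}<h+\delta^2\}+r(z).\tag{11}$$

We use (11) to prove that
$$\xi(z)\le2r(z)\,n/n_*\qquad\text{for }z\in\mathcal G.\tag{12}$$
If (12) fails, then $\xi(z)>2r(z)$ and $2r(z)<n_*$. Apply (11) with $X=(\omega/3)I$ and $X=3I$. The inequality $\xi(z)>2r(z)$ forces $3\delta-\delta^2<h\le1/3+\delta^2$. In particular, $1/h\in[2,\omega/2]$ and $h\pm\delta^2\in[e^{-\delta}h,e^\delta h]$. Applying (11) with $X=e^{\pm3\delta}\Lambda$ now yields
$$\mathcal N_{e^{3\delta}\Lambda}(z)-\mathcal N_{e^{-3\delta}\Lambda}(z)\ge\#\{j:e^{-2\delta}<h\Lambda_{jj}\le e^{2\delta}\}-2r(z)\ge n_*-2r(z)>0.$$
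However, both counts equal $\mathcal N(z)$ by (9) with $b=4\delta$. This contradiction proves (12).

**Integration.** Consider the reciprocals of the positive eigenvalues of $P_0$. An eigenvalue counted by $k(z)$ has its reciprocal within distance $2\delta^2$ of $z$. If $z\in\mathcal G$, this reciprocal is at distance greater than $\delta$ from $\mathcal E$.

The points at distance greater than $\delta$ from $\mathcal E$ form at most $t+1$ open intervals. On each interval, $\mathcal N_\Lambda$ is constant by (9), and interlacing gives $|n_-(zP_0-I)-\mathcal N_\Lambda(z)|\le2n$. Each interval therefore contains at most $4n$ reciprocals, and
$$\int_{\mathcal G}k(z)\frac{dz}z\le16n(t+1)\delta^2.$$
Integrating (12), we find
$$\frac1n\int_{\mathcal G}\xi(z)\frac{dz}z=O(\omega\log\omega)\cdot O(t\omega^{-3}\log\omega+t\omega^{-2})=o(1).$$

Comparison with (10) gives $\log\omega\le2\log(3t)+O(1)$. Hence $t=\Omega(\sqrt\omega)=\Omega(d^{1/48})$, which excludes $t=\lceil d^{1/50}\rceil$ for large $d$. ∎

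### 5.4 Proof of Corollary 4

We use the notation of Section 5.1.

**Coefficient decay.** Let $j=N^{g+o(1)}$ for a fixed $g\in(0,1]$, and let $\ell$ be the degree of the $j$th character. Counting characters gives
$$\max\{2,d/\ell\}^{\ell-1}\le j\le(ed/\ell)^\ell.$$
Thus $\ell=(\log N)^{1+o(1)}$ and $d/\ell=d^{1/p+o(1)}$, so $d^\ell=j^{p+o(1)}$. In (1), we have $1/(2d)\le\rho\le1/d$ and $1\le(1+\rho)^d\le e$. Since $p/a=p-1$,
$$\theta_j=j^{-p+o(1)},\qquad\tau_j\le\sum_{i\ge\ell}\frac1{i!}\le j^{1-p+o(1)}.\tag{13}$$

**Lower bound.** By (6) and (13), $\|E\|\le N^{1-p+o(1)}\le\mu$. For each fixed $\eta\in(0,1-\gamma)$, inequality (8) gives $\kappa_P\ge N^{1-q-p(\gamma+\eta)+o(1)}$. Since $\eta$ is arbitrary and $\kappa_P\ge1$, the lower bound follows.

**Upper bound.** Spectral-norm guarantees for RPCholesky are known [3]; we include a short derivation of the estimate that we need. The trace bound [2, Thm. 5.1], in the form used in [1], states the following. If $\sum_{i>j}\lambda_i(A)\le b\le\operatorname{tr}A$ and $b>0$, then after at least $j(1+\log(\operatorname{tr}A/b))$ steps the residual has expected trace at most $2b$.

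Take $j=\lfloor s/\log^2N\rfloor$ and $b=N\tau_j$. Since $\log(\operatorname{tr}A/b)\le\log(1/\theta_{j+1})=O(\log N)$, the first half of the $s-1$ steps suffices. Condition on the resulting residual, and denote its trace by $T$.

A further step selects pivot $i$ with probability $R_{ii}/\operatorname{tr}R$, where $R$ is the current residual. It replaces $R$ by $R'=R^{1/2}\Pi R^{1/2}$, where $\Pi=I-uu^*$ and $u=R^{1/2}e_i/\sqrt{R_{ii}}$. Let $f(x)=\max\{x-\lambda,0\}$ with $\lambda\ge0$. Jensen's inequality, applied in an eigenbasis of $\Pi R\Pi$, gives
$$\operatorname{tr}f(R')=\operatorname{tr}f(\Pi R\Pi)\le\operatorname{tr}f(R)-u^*f(R)u.$$
Averaging over the pivot, we obtain
$$\mathbb E\operatorname{tr}f(R')\le\operatorname{tr}f(R)-\frac{\operatorname{tr}(Rf(R))}{\operatorname{tr}R}\le e^{-\lambda/T}\operatorname{tr}f(R).$$

After the remaining $k\approx s/2$ steps, the expected residual norm is at most $\lambda+Te^{-k\lambda/T}$. Choose $\lambda=T\log(k)/k$, and average over $T$, to get
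$$\mathbb E\|A-\widehat A\|\le2N\tau_j(1+\log k)/k\le N^{1-p\gamma+o(1)}.$$
The preconditioner $P=\widehat A+\mu I$ has form (S), and $\kappa_P\le1+\|A-\widehat A\|/\mu$. Markov's inequality completes the proof. ∎

## 6 Conclusions

On uniform binary data with $d\gg\log N$, the eigenvalue decay needed by RPCholesky is also needed by all the preconditioners in Definition 2. For the squared exponential kernel with bandwidth $\sqrt d$ in polylogarithmic dimension, RPCholesky attains the best exponent in the tradeoff between storage and conditioning within these classes.

The results have three main limits. First, the data have independent binary features, so the bounds say nothing about data near a low-dimensional set. Second, Definition 2 omits some methods, including unfactored sparse approximate inverses, long products of sparse factors, and preconditioners that themselves multiply by $A$. Third, our iteration bound covers only block diagonal plus low-rank preconditioners on problem (3), and we have not optimized its exponent. An iteration bound for sparse inverse factors remains open.
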